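# Beyond Rank One: Residual Correlations Break the Two-View Synergy in Sparse CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In rank-one sparse canonical correlation analysis (SCCA), Xu, Wang, and Eldar showed that energy concentration in the two views acts jointly. If $k$-sparse canonical vectors have power-law decay rates $\alpha+\beta\ge1$, a nearly linear number of samples suffices in polynomial time. We determine how far this synergy extends beyond rank one. Our model is Gaussian and whitened, with dimension $n$, leading correlation $\rho$, and residual correlations at most $\epsilon\rho$, where $\epsilon\le1/2$. We construct residuals that preserve the leading pair but cancel the largest cross-covariance entries. For $1>\alpha\ge\beta\ge0$ and $\epsilon\asymp k^{-\eta/2}$, we obtain an explicit exponent $\tau\ge1$, which equals one exactly when $\alpha+\min(\eta,1)\beta\ge1$. A polynomial-time algorithm attains constant accuracy with $O(\rho^{-2}k^\tau\log n)$ samples. When $\tau>1$ and $n\ge k^3$, tests of degree $O(\log n)$ fail below the same order. Under the planted clique hypothesis, no polynomial-time estimator improves the exponent uniformly in $\rho$; that reduction uses polynomially small $\rho$. For $\alpha=\beta=1/2$, one extra component raises the exponent from $1$ to $3/2$, while exhaustive search remains linear.

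## I. Introduction

SCCA looks for sparse, strongly correlated linear combinations of two high-dimensional vectors. For $k$-sparse directions, about $k\log n$ samples suffice statistically [1], whereas worst-case efficient estimation appears to need about $k^2$ [2], [3].

Xu, Wang, and Eldar [4] showed that decaying coefficients can close this gap. For a rank-one cross-covariance and decay rates $\alpha,\beta$, their Bilateral Spectral Energy Pursuit (Bi-SEP) has sample exponent $\max(1,2-\alpha-\beta)$. Two moderately concentrated views thus achieve what neither achieves with a flat partner. They leave multiple components open, noting that interference obstructs their initialization argument.

One might expect the obstruction to be technical, since residual correlations separated by a gap do not change the minimax rate [1]. We show that it is a computational barrier. The synergy comes from the entries where large coordinates of the two views meet. These entries form a staircase of small operator norm, so a weak residual can erase all of them. There are three contributions.

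1. **A masking construction and its hardness.** For any profiles whose energy is spread over a constant fraction of the support, we construct such a residual and prove a low-degree lower bound in dimension $n\ge k^3$. For power-law profiles, we also give a reduction from planted clique at weak correlation.

2. **A matching algorithm.** The quantity in the lower bound, combined with the Bi-SEP bound, is sufficient for polynomial-time recovery. This guarantee holds for all profiles and for dense residuals of any rank with $\epsilon\le1/2$.

3. **The phase boundary under interference.** For $1>\alpha\ge\beta$, the boundary $\alpha+\beta=1$ becomes $\alpha+\min(\eta,1)\beta=1$. Once $\epsilon\gtrsim k^{-(1-\alpha)/2}$, the exponent is $2-\alpha$, and the decay of the flatter view no longer helps.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on parameters declared fixed.

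Section II gives the model and algorithm, Section III the results, and Section IV the proofs. Sections V and VI discuss the scope and conclude. Supporting statements are proved in the appendices.

## II. Algorithm

### A. Problem Setup

We observe $m$ independent centered Gaussian pairs $(x,y)\in\mathbb R^n\times\mathbb R^n$, $n\ge2$, with identity marginal covariances and cross-covariance
$$
\Sigma=\rho(uv^\top+E),\qquad Ev=0,\quad E^\top u=0,\quad \|E\|\le\epsilon\le\tfrac12. \tag{1}
$$
Here $0<\rho<1$, and $u,v$ are $k$-sparse unit vectors. Thus $(u,v)$ is the leading canonical pair, and $\epsilon=0$ gives the balanced model of [4]. An estimator returning unit vectors *succeeds* if $\sin\angle(\hat u,u)$ and $\sin\angle(\hat v,v)$ are both at most $1/4$.

### B. Prior Art and Algorithmic Limitations

The first relevant line of work concerns profile-adaptive algorithms. The guarantees of Bi-SEP and of its sparse PCA predecessor [5] are upper bounds for a single spike.

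The second concerns hardness. Gao, Ma, and Zhou [2] give a planted clique barrier for SCCA, and Laha and Mukherjee [3] give low-degree barriers. These address worst-case sparse directions and do not resolve the dependence on profiles or on the residual size.

The third concerns departures from the spiked model. Kumar, Sarkar, Tian, and Zhang [6] construct covariances that defeat particular combinatorial sparse PCA methods. They recover a nearly quadratic sample bound with a restarted power method. Adversarial perturbations of sparse PCA data are studied by d'Orsi, Kothari, Novikov, and Steurer [7]. Here the data are uncorrupted, the leading profiles are prescribed, and the residual changes the sample exponent itself.

### C. Pursuit from Multiple Seeds

Our algorithm combines a convex relaxation as in [2], support growth as in [4], and coordinate restarts with fresh batches as in [6]. The batches shrink geometrically, which avoids an extra factor $\log k$.

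Every iterate belongs to one view. Let $A\star z=Az$ if $z$ is in the $y$-view and $A\star z=A^\top z$ otherwise; the result belongs to the opposite view. Let $\mathcal H_t$ keep the $t$ entries of largest magnitude, let $\mathcal T_\lambda$ soft-threshold at $\lambda$, and let $\mathcal N$ normalize. A run stops if it produces zero.

**Algorithm 1.** The input is the sample and $k$.

1. Put $J=\lceil\log_2k\rceil+11$. From disjoint batches, form cross-covariances $A_1,A_2,A_3$ using $m'=\lfloor m/4\rfloor$ samples each, and $B_j$ using $m_j=\lfloor2^{-j}m/8\rfloor$ samples for $0\le j<J$. With a large absolute constant $C_0$, set $\lambda=C_0\sqrt{\log n/m'}$ and $\lambda_j=C_0\sqrt{\log n/m_j}$.
2. Find $F$ maximizing $\langle A_1,F\rangle-\lambda\|F\|_1$ over $\|F\|_*\le1$, to additive accuracy $\lambda$.
3. For each left or right singular vector $z$ in an SVD of $F$, and each $t_0\in[k]$, run $z\leftarrow\mathcal N(\mathcal H_t(A_2\star z))$ for $t=t_0,\dots,k$. The outputs and the $2n$ coordinate vectors are the *seeds*.
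4. From each seed $z_0$, compute $z_{j+1}=\mathcal N(\mathcal T_{\lambda_j}(B_j\star z_j))$ for $0\le j<J$.
5. Among all pairs of consecutive iterates, written $(a,b)$ with $a$ in the $x$-view, return one maximizing $|a^\top A_3b|$.

The running time is polynomial in $m$ and $n$. The algorithm does not use $\rho$, $\epsilon$, or the profiles.

## III. Results

### A. Signal Energy Parameterization

Let $U(p)$ and $V(q)$ be the energies of the $p$ largest entries of $u$ and the $q$ largest entries of $v$. The structure functions of [4] are $s_u=1/U$ and $s_v=1/V$. The Bi-SEP sample bound has order $\rho^{-2}\Phi\log n$, where
$$
\Phi=\max_{t\in[k]}\,t\,s_u(t)s_v(t)\ \ge k.
$$

**Definition 1 (Interference cost).** A pair $(p,q)\in[k]^2$ is *$\epsilon$-feasible* if $U(p)V(q)\ge\epsilon^2$ or $\max(p,q)=k$. Set
$$
\Gamma(\epsilon)=\min\{pq\,s_u(p)s_v(q):\ (p,q)\text{ is }\epsilon\text{-feasible}\}.
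$$

A feasible block is either at least as strong as the residual or covers a whole support. Since $ps_u(p)$ and $qs_v(q)$ are nondecreasing,
$$
s_u(1)s_v(1)=\Gamma(0)\le\Gamma(\epsilon)\le k\min\{s_u(1),s_v(1)\}. \tag{2}
$$

**Definition 2 (Spread and power-law profiles).** For $\kappa\in(0,1]$, the pair $(u,v)$ is *$\kappa$-spread* if $U(p),V(p)\le1/2$ for all $1\le p<\kappa k$. For fixed $1>\alpha\ge\beta\ge0$ and $L\ge1$, the class $\mathcal P_L$ consists of the $k$-sparse unit pairs for which $s_u(p)$ and $s_v(p)$ are within a factor $L$ of $(k/p)^{1-\alpha}$ and $(k/p)^{1-\beta}$, respectively, for all $p\in[k]$.

The exact power laws $u_i^2\propto i^{-\alpha}$ and $v_j^2\propto j^{-\beta}$ on $[k]$ belong to $\mathcal P_L$ whenever $L\ge1/(1-\alpha)$, which we assume.

### B. Main Lower Bound and Recovery Guarantee

Given a $k\times k$ matrix $M$, define its *random placement* as follows. In each view, fix $k$ disjoint blocks of $N=\lfloor n/k\rfloor$ coordinates. Independently send row $i$ of $\rho M$ to a uniform coordinate of block $i$, and do the same for the columns. Let $\mathbb P$ be the resulting mixture law of the $m$ samples, and let $\mathbb Q$ be their law when $\Sigma=0$.

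**Theorem 1 (Masking).** Let $u,v\in\mathbb R^k$ be $\kappa$-spread unit vectors and let $0\le\epsilon\le1/2$.

**(a)** There is an $E$ as in (1) such that $M=uv^\top+E$ satisfies
$$
\Lambda:=\|M\|_\infty^{-2}\ \ge\ \kappa\,\Gamma(\epsilon/4)/25.
$$

For any $M=uv^\top+E$ as in (1), with $\Lambda=\|M\|_\infty^{-2}$, the random placement has the following properties.

**(b)** If $n\ge k^3$ and $(m+D)D\rho^2\le\Lambda\log^2n/36$, every polynomial $f$ of degree at most $D$ in the sample obeys
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le Cn^{-1/12}\sqrt{\operatorname{Var}_{\mathbb Q}f}.
$$

**(c)** Suppose $n\ge k^{C}$ for a large absolute $C$, and $\log n\le m\le\rho^{-2}\Lambda\log n/4$. With probability tending to one as $n\to\infty$, Bi-SEP with budgets $k$ and random tie-breaking returns vectors orthogonal to the true directions.

Part (b) is the usual low-degree evidence of hardness [8]. It bears on estimation because a successful estimator yields a test on held-out data once $m\rho^2\to\infty$.

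**Theorem 2 (Recovery under interference).** In model (1), with arbitrary profiles, Algorithm 1 succeeds with probability at least $1-1/n$ provided that
$$
m\ge C\rho^{-2}\max\{\Phi,\Gamma(16\epsilon)\}\log n.
$$
Exhaustive search succeeds with the same probability when $m\ge C\rho^{-2}k\log n$. Here $C$ is absolute.

### C. Power-Law Phase Transition

Fix $1>\alpha\ge\beta\ge0$, $\eta\ge0$, and $\epsilon_0\in(0,1/2]$. Let $\epsilon=\epsilon_0k^{-\eta/2}$, let $k$ be large, and define
$$
\tau_0=\operatorname{median}\Big\{2-\alpha-\beta,\ \ 1+\frac{1-\alpha-\eta\beta}{1-\beta},\ \ 2-\alpha\Big\},\qquad \tau=\max(1,\tau_0).
$$

**Corollary 1 (Sharp exponent).** For fixed $L$ and $(u,v)\in\mathcal P_L$, Algorithm 1 succeeds with probability at least $1-1/n$ when $m\ge C\rho^{-2}k^\tau\log n$.

Conversely, fix $A\ge1$ and let $n\ge k^3$. There is a $c>0$ such that the following hold when $m\le c\rho^{-2}k^\tau\log n$, already for exact power laws.

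- If $\tau>1$, some residual as in (1) makes the conclusion of Theorem 1(b) hold for all $D\le A\log n$.
- If $\tau=1$ and $\rho\le1/2$, no estimator has worst-case success probability above $1/2$.

Moreover, $\tau=1$ if and only if $\alpha+\min(\eta,1)\beta\ge1$.

For example, $\alpha=\beta=1/2$ lies in the linear regime of [4] and gives the following orders for $\rho^2m/\log n$.

| Residual ratio | Algorithm 1 and lower bound | Exhaustive search |
|---|---|---|
| $\epsilon\lesssim k^{-1/2}$ | $k$ | $k$ |
| $k^{-1/2}\lesssim\epsilon\lesssim k^{-1/4}$ | $\epsilon^2k^2$ | $k$ |
| $k^{-1/4}\lesssim\epsilon\le1/2$ | $k^{3/2}$ | $k$ |

**Corollary 2 (Two components suffice).** Let $\eta=0$ and let $u,v$ be exact power laws. There is a rank-two $M=uv^\top+E$ as in (1) with $\Lambda\gtrsim k^{2-\alpha}$. The entries of its second canonical pair have magnitudes within constant factors of those of $(u,v)$.

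Thus the loss occurs even when each component, taken alone, lies in the linear regime of Bi-SEP.

### D. Planted Clique Hardness

We use the following case of the standard planted clique hypothesis. No randomized polynomial-time test distinguishes $G(2k^3,1/2)$ from the same graph with a uniformly planted $k$-clique, with total error at most $1/3$ for all large $k$. Algorithms may use real arithmetic and draw uniform and Gaussian variables.

**Theorem 3.** Assume this hypothesis, and fix $\alpha,\beta,\eta,\epsilon_0$ as above. There are constants $L,c$ such that no polynomial-time estimator, given the sample and $k$, succeeds with probability at least $0.9$ for all large $k$ on every instance of (1) with
$$
(u,v)\in\mathcal P_L,\qquad m\ge c\rho^{-2}k^{\tau_0}/\log n.
$$
The hard instances have $n=k^3$, $m=k^4$, and polynomially small $\rho$. If $\eta=0$, they can be taken to have rank at most two.

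## IV. Proofs of Main Results

### A. Foundational Propositions and Lemmas

In the constructions, we may assume that $u,v\in\mathbb R^k$ are nonnegative and nonincreasing. A *staircase* is a set $\mathcal S\subset[k]^2$ closed under decreasing either index. It is *$\epsilon$-light* if every $(p,q)\in\mathcal S$ satisfies
$$
U(p)\le\tfrac12,\qquad V(q)\le\tfrac12,\qquad U(p)V(q)\le\epsilon^2/16.
$$
Write $R_{ij}=u_iv_j\mathbf 1\{(i,j)\in\mathcal S\}$. The first lemma is a discrete form of Muckenhoupt's criterion for Hardy's inequality [9].

**Lemma 1 (Staircase norm).** If $\mathcal S$ is $\epsilon$-light, then $\|R\|\le\epsilon/2$.

**Proposition 1 (Erasing a staircase).** Let $\mathcal S$ be $\epsilon$-light, with $\epsilon\le1/2$.

**(a)** There is an $E$ as in (1) such that $M=uv^\top+E$ vanishes on $\mathcal S$ and satisfies $|M_{ij}|\le5u_iv_j$ elsewhere.

**(b)** The matrix $uv^\top-R$ has singular values $2^{-1/2}\le\sigma_1\le1$ and $\sigma_2\le\epsilon\sigma_1$. Its leading singular vectors are entrywise within a factor two of $u$ and $v$.

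The next two lemmas relate staircases to $\Gamma$ and evaluate $\Gamma$ for power laws.

**Lemma 2 (Large entries are light).** If $(u,v)$ is $\kappa$-spread and $\theta^{-2}\le\kappa\Gamma(\epsilon/4)$ with $\theta>0$, then $\{(p,q):u_pv_q>\theta\}$ is an $\epsilon$-light staircase.

**Lemma 3 (Power-law scalings).** In the setting of Section III-C, pairs in $\mathcal P_L$ are $\kappa$-spread for a constant $\kappa>0$. They satisfy $\Phi\asymp k^{\max(1,2-\alpha-\beta)}$ and $\Gamma(c\epsilon)\asymp k^{\tau_0}$ for each fixed $c>0$.

The last lemma is a variant of the reselection bound in [4].

**Lemma 4 (One pursuit step).** Let $r=\pm wu+e$ with $w>0$. Suppose $\|e_S\|\le\varrho<w\sqrt{U(t)}$ whenever $|S|\le t$. Then
$$
|\langle\mathcal N(\mathcal H_t(r)),u\rangle|\ge\sqrt{U(t)}-2\varrho/w.
$$

We also use Bernstein's inequality for products of Gaussians. For fixed unit $a,b$ and a cross-covariance $\hat\Sigma$ computed from $\ell$ samples,
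$$
\Pr\big(|a^\top(\hat\Sigma-\Sigma)b|>C\sqrt{s/\ell}\big)\le2e^{-s},\qquad 0<s\le\ell. \tag{3}
$$

### B. Proof of Theorem 1

**1. Construction.** Take $\theta^{-2}=\kappa\Gamma(\epsilon/4)$ in Lemma 2. Proposition 1(a) then gives $\|M\|_\infty\le5\theta$, proving (a).

**2. Low-degree bound.** We use the determinant expansion for Gaussian covariance models, as in [10]. Let $L_\Sigma$ be the likelihood ratio against $\mathbb Q$. Gaussian integration gives
$$
\mathbb E_{\mathbb Q}L_\Sigma L_{\Sigma'}=\det(I-\Sigma^\top\Sigma')^{-m}.
$$
For $z\in[0,1]$, the Ornstein–Uhlenbeck operator with parameter $\sqrt z$ maps $L_\Sigma$ to $L_{z\Sigma}$ and multiplies its degree-$2d$ Hermite component by $z^d$. Odd components vanish. The inner product of the degree-$2d$ components is therefore the coefficient of $z^d$ in $\det(I-z\Sigma^\top\Sigma')^{-m}$.

Take two independent placements. Let $S_1,S_2\subset[k]$ be the rows and columns placed identically, so that $S=|S_1|+|S_2|\sim\operatorname{Bin}(2k,1/N)$. The nonzero eigenvalues of $\Sigma^\top\Sigma'$ are those of $\rho^2M_{S_1,S_2}^\top M_{S_1,S_2}$. They are nonnegative, and their sum satisfies $\sigma\le\rho^2S^2/(4\Lambda)$.

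Expanding the logarithm shows that $\det(I-z\Sigma^\top\Sigma')^{-m}$ is dominated coefficientwise by $(1-z\sigma)^{-m}$. For $d\le D$, its $d$th coefficient is thus at most $((m+D)\sigma)^d/d!$. Since $d!\le D^d$,
$$
\sum_{d\le D}\frac{((m+D)\sigma)^d}{d!}
\le\sum_{d\ge0}\frac{((m+D)D\sigma)^d}{(d!)^2}
\le e^{2\sqrt{(m+D)D\sigma}}\le n^{S/6}.
$$
Hence the projection $L^{\le D}$ of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ satisfies
$$
\|L^{\le D}\|_{\mathbb Q}^2\le\mathbb E\,n^{S/6}\le(1+n^{1/6}/N)^{2k}\le\exp(4n^{-1/6}),
$$
where we used $N\ge n/(2k)$ and $k^2\le n^{2/3}$. So $\|L^{\le D}-1\|_{\mathbb Q}\le Cn^{-1/12}$, and Cauchy–Schwarz gives (b).

**3. Failure of Bi-SEP.** Bi-SEP starts at the entry of $\hat\Sigma$ of largest magnitude. In each of $k$ rounds, it computes the leading singular pair $(\hat u,\hat v)$ of the selected block. It then reselects at most $k$ rows using $\hat\Sigma\hat v$, and at most $k$ columns using $\hat\Sigma^\top\hat u$.

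Fix the placement, and call all other coordinates *null*. Run Bi-SEP on the submatrix formed by all rows and the null columns. The null coordinates of $y$ are independent of $x$, so these rows are exchangeable. The run selects at most $2k^2$ rows in total, and hence selects a planted row with probability at most $2k^3/n$. The same holds with the views exchanged.

Outside these two events, both runs coincide with the run on the null-by-null submatrix. By induction on the rounds, so does the run on the full matrix, unless its initial entry lies in the planted block.

That last event has probability $o(1)$. Given the samples of one null coordinate of $y$, its column has independent Gaussian entries. Their largest magnitude exceeds $\sqrt{\log n/m}$ with probability $1-o(1)$. Planted entries have means of magnitude at most $\frac12\sqrt{\log n/m}$. By (3), all of them stay below $\sqrt{\log n/m}$ except with probability $2k^2n^{-c}=o(1)$. The output is therefore supported on null coordinates, proving (c). ∎

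### C. Proof of Theorem 2

Put $\Gamma=\Gamma(16\epsilon)$, $\Psi=\max(\Phi,\Gamma)$, $\nu=\lambda/\rho$, and $\nu_j=\lambda_j/\rho$. The sample condition makes $\nu^2\Psi$ as small a constant as we wish. Since $\Phi\ge k$, it also makes $m'/(k\log n)$ and every $m_j/\log n$ large. With probability at least $1-1/n$, the following hold together:

- $\|A_1-\Sigma\|_\infty\le\lambda$.
- Every block of $A_2-\Sigma$ with at most $t\le k$ rows and columns has norm at most $\lambda\sqrt t$.
- $\|(A_2-\Sigma)\star z\|_\infty\le\lambda$ for each singular vector $z$ used in step 3.
- $\|(B_j-\Sigma)\star z_j\|_\infty\le\lambda_j$ for each iterate in step 4.
- $|a^\top(A_3-\Sigma)b|\le\lambda$ for each pair in step 5.

The block bound follows from (3), $1/4$-nets of size $9^t$, and a union bound over supports. The others involve polynomially many bilinear forms whose vectors are independent of the batch used, so (3) applies conditionally. We work on this event. The *overlap* of a unit vector is the magnitude of its inner product with the true direction in its view.

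**1. A good seed.** We show that some seed has squared overlap at least $1/G$, where $1\le G\le4k$ and $kG\le4\Psi$.

Let $(p,q)$ attain $\Gamma$. If $\max(p,q)=k$, then $\Gamma\ge k\min\{s_u(1),s_v(1)\}$. In this case a coordinate vector works with $G=\min\{s_u(1),s_v(1)\}$.

Otherwise $g=\sqrt{U(p)V(q)}\ge16\epsilon$, and $\nu\sqrt{pq}=g\nu\sqrt\Gamma\le g/32$. Let $F_0$ be the top $p\times q$ block of $uv^\top$, padded with zeros and divided by $g$. Then $\|F_0\|_*=1$ and $\|F_0\|_1\le\sqrt{pq}$. After division by $\rho$, the objective in step 2 is at least $g-\epsilon-2\nu\sqrt{pq}$ at $F_0$, and at most $u^\top Fv+\epsilon$ at $F$. Thus
$$
u^\top Fv\ge g-2\epsilon-3\nu\sqrt{pq}\ge g/4.
$$
As $\|F\|_*\le1$, some singular pair of $F$ has overlap product at least $g/4$. So its right vector has overlap at least $\frac12\sqrt{V(q)}$, or its left vector has overlap at least $\frac12\sqrt{U(p)}$. By symmetry assume the former, and follow that vector with $t_0=\max(p,q)$.

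We claim that the output of step $t$ has overlap at least $\frac12\sqrt{U(t)}$ or $\frac12\sqrt{V(t)}$, according to its view. Consider an input in the $y$-view; the other case is symmetric. Inductively its overlap is $w\ge\frac12\sqrt{V(t')}$, where $t'=q$ if $t=t_0$ and $t'=t-1$ otherwise.

Put $h=\sqrt{U(t)V(t')}\ge g$. At the first step $t\le pq$, and at later steps $t\le2(t-1)\le2\Phi h^2$. In both cases $\varrho:=\epsilon+\nu\sqrt t\le h/8$. Lemma 4 applies to $A_2z/\rho$ with this $\varrho$, by the third listed bound at the first step and by the block bound afterwards. The new overlap is at least
$$
\sqrt{U(t)}-2\varrho/w\ge\tfrac12\sqrt{U(t)}.
$$
This proves the claim. At $t=k$ we obtain a seed with $G=4$.

**2. Contraction.** Start step 4 from the good seed. Put $\delta=2^{-8}$ and $j_*=\lceil\log_2(G/\delta)\rceil<J$. Let $w_j$ be the overlap of $z_j$, and let $d_j=w_j^{-2}-1$. We prove by induction that
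$$
d_j\le\max(2^{-j}G,\delta),\qquad 0\le j\le j_*+1. \tag{4}
$$
This holds at $j=0$. Suppose it holds at some $j\le j_*$, with $z_j$ in the $y$-view, say. By (1), the vector $r=\Sigma z_j/\rho$ satisfies
$$
|\langle r,u\rangle|=w_j,\qquad \|r\|^2\le w_j^2+\tfrac14(1-w_j^2)=w_j^2(1+d_j/4).
$$
The vector $r'=\mathcal T_{\lambda_j}(B_jz_j)/\rho$ obeys $|r_i'|\le|r_i|$ and $|r_i'-r_i|\le2\nu_j$. Hence $\|r'\|\le\|r\|$ and $|\langle r',u\rangle|\ge w_j-2\nu_j\sqrt k$. Since $2^j\le2G/\delta$,
$$
\nu_j^2k/w_j^2\le C\nu^2k\,2^j(2+2^{-j}G)\le C'\nu^2\Psi.
$$
We may therefore assume $2\nu_j\sqrt k\le w_j\delta/18$. This gives
$$
1+d_{j+1}\le(1-\delta/18)^{-2}(1+d_j/4),\qquad\text{so}\qquad d_{j+1}\le d_j/3+\delta/6,
$$
which proves (4). Both members of the pair $(z_{j_*},z_{j_*+1})$ have squared sine loss at most $\delta$.

**3. Selection.** If unit $a,b$ make acute angles $\phi,\psi$ with the lines through $u,v$, then
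$$
\big|\,|a^\top\Sigma b|/\rho-\cos\phi\cos\psi\,\big|\le\tfrac12\sin\phi\sin\psi. \tag{5}
$$
The good pair therefore has $|a^\top\Sigma b|/\rho\ge1-3\delta/2$. Every pair has $|a^\top\Sigma b|/\rho\le1-\frac14(\sin^2\phi+\sin^2\psi)$. The returned pair thus satisfies
$$
\sin^2\phi+\sin^2\psi\le6\delta+8\nu\le1/16.
$$
For exhaustive search, maximize $|a^\top A_2b|$ over $k$-sparse unit pairs. Comparing with $(u,v)$ and using the block bound gives $\sin^2\phi+\sin^2\psi\le8\nu\sqrt k$, which proves the last assertion. ∎

### D. Proofs of Corollaries 1 and 2

By Lemma 3, $\max\{\Phi,\Gamma(16\epsilon)\}\asymp k^\tau$. Theorem 2 gives the upper bound, and Theorem 1(a),(b) give the converse for $\tau>1$.

For $\tau=1$, randomly place $M=uv^\top$. If two placements of $u$ are both within sine loss $1/4$ of one vector, their inner product is at least $7/8$. By the spread condition, they agree in at least $\kappa k$ blocks. A fixed output therefore succeeds with prior probability at most $2^kN^{-\kappa k}$.

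The mutual information is at most the Kullback–Leibler divergence of one placed model from $\mathbb Q$, which is $-\frac m2\log(1-\rho^2)\le m\rho^2$. Fano's inequality bounds the success probability by
$$
\frac{m\rho^2+\log2}{\kappa k\log N-k\log2}.
$$
This is at most $1/2$ for small $c$ and large $k$.

Since $2-\alpha>1$, we have $\tau_0\le1$ exactly when both $\alpha+\beta\ge1$ and $\alpha+\eta\beta\ge1$. This completes Corollary 1.

For Corollary 2, take $h=\lfloor ck\rfloor$ with $c$ so small that $U(h),V(h)\le\epsilon/4$. The square $[h]^2$ is $\epsilon$-light. With $T=[k]\setminus[h]$, the construction (6) in Appendix B becomes
$$
E=-\Big(u_{[h]}-\frac{U(h)}{1-U(h)}\,u_T\Big)\Big(v_{[h]}-\frac{V(h)}{1-V(h)}\,v_T\Big)^{\!\top}.
$$
Since $U(h),V(h)\asymp1$, its factors have the stated magnitudes. Proposition 1(a) gives
$$
\|M\|_\infty\le5\max(u_1v_{h+1},\,u_{h+1}v_1)\lesssim k^{-(2-\alpha)/2}.\qquad∎
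$$

### E. Proof of Theorem 3

Let $n=k^3$ and $m=k^4$. Split the $2n$ vertices into fixed halves, and keep the $n\times n$ adjacency matrix between them. Let $K,K'$ be the clique vertices in the two halves; both are empty under the null. The entries in $K\times K'$ equal one, and the others are independent fair bits.

**1. Masked weights.** Draw independent uniform variables $\omega_i,\omega_j'\in(0,1)$. For a constant $C_1$ chosen below, set
$$
\xi_i=k^{-1/2}\omega_i^{-\alpha/2},\quad \zeta_j=k^{-1/2}(\omega_j')^{-\beta/2},\quad \theta=C_1k^{-\tau_0/2},\quad W_{ij}=\xi_i\zeta_j\mathbf 1\{\xi_i\zeta_j\le\theta\}.
$$
Let $W^*$ agree with $W$ on $K\times K'$ and vanish elsewhere.

For the increasing order statistics of $r$ uniform variables and any $b\ge2$, a union bound and a Chernoff bound give
$$
\Pr\big(\omega_{(i)}<i/(br)\big)\le(e/b)^i,\qquad \Pr\big(\omega_{(i)}>bi/r\big)\le e^{-bi/8}.
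$$
Fix a large absolute $b$. In the planted case, with probability at least $0.98$, we have $|K|,|K'|\ge k/3$ and none of these deviations occurs within $K$ or $K'$. Call this event $\mathcal G$.

On $\mathcal G$, the $i$th largest squared entries of $\xi_K$ and $\zeta_{K'}$ have orders $k^{\alpha-1}i^{-\alpha}$ and $k^{\beta-1}i^{-\beta}$. Both vectors therefore have norm $\asymp1$, and their normalizations lie in some $\mathcal P_{L_0}$. These constants do not depend on $C_1$.

For large $C_1$, Lemmas 2 and 3 show that the deleted entries in $K\times K'$ form an $\epsilon$-light staircase after sorting. Proposition 1(b) then gives
$$
W^*=\sigma(\tilde u\tilde v^\top+E),\qquad \sigma\asymp1,\quad(\tilde u,\tilde v)\in\mathcal P_{4L_0},\quad\|W^*\|_F\lesssim1,
$$
with $E$ as in (1).

If $\eta=0$, then $\tau_0=2-\alpha$. In this case, also set $W_{ij}=0$ whenever $\omega_i,\omega_j'\le c_1$. On $\mathcal G$, this removes a rectangle of $K\times K'$ with sides at most $bc_1k$, which is $\epsilon$-light for small $c_1$. The other products in $K\times K'$ are $O(k^{-(2-\alpha)/2})$, so none is deleted if $C_1$ is large. The displayed conclusion again holds, now with rank at most two.

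**2. Gaussian entries.** We use the rejection method of [11], [12]. Let $\varphi_\mu$ be the $N(\mu,1)$ density, and put $\mu_0=(24\log n)^{-1/2}$. For entry $(i,j)$, set $\mu=\mu_0W_{ij}/\theta\le\mu_0$.

If the bit is one, sample from $\varphi_\mu$. Otherwise, sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. Rejection sampling from $\varphi_0$ does this with acceptance probability at least $1/2$, so $O(\log n)$ trials suffice for every entry with probability $1-o(1)$.

For a fair bit, the output is within total variation
$$
\int(\varphi_\mu-2\varphi_0)_+\le\Pr\Big(N(0,1)>\frac{\log2}{\mu}-\frac\mu2\Big)\le e^{-1/(8\mu_0^2)}=n^{-3}
$$
of $N(0,1)$; the error is zero if $\mu=0$. Conditionally on the clique and weights, we thus obtain
$$
A=(\mu_0/\theta)W^*+Z
$$
up to total variation $o(1)$, where $Z$ has independent standard Gaussian entries.

**3. Whitened samples.** Draw independent standard Gaussian $2m\times n$ matrices $X,Z'$. With probability $1-o(1)$, the matrix $O=X/(4\sqrt m)$ has norm at most one. On that event set
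$$
Y=OA+(I-OO^\top)^{1/2}Z',
$$
and otherwise set $Y=Z'$. Given $X$ in that event, the rows of $Y$ are independent with laws $N(\Sigma^\top x_i,I)$, where
$$
\Sigma=\frac{\mu_0}{4\theta\sqrt m}\,W^*.
$$
In model (1), the corresponding laws are $N(\Sigma^\top x_i,I-\Sigma^\top\Sigma)$. Since $-s-\log(1-s)\le s^2$ for $0\le s\le1/2$, on $\mathcal G$ the total Kullback–Leibler divergence is at most
$$
m\|\Sigma\|_F^4\lesssim\mu_0^4k^{2\tau_0}/m\le\mu_0^4\to0.
$$
By Pinsker's inequality, $(X,Y)$ is within total variation $o(1)$ of $2m$ samples from (1), with $m\rho^2\asymp k^{\tau_0}/\log n$. Under the null, it is within $o(1)$ of $2m$ samples with $\Sigma=0$.

**4. The test.** Choose $L=4L_0$ and $c$ small enough that the theorem covers these instances. Run the supposed estimator on the first $m$ samples. Compute $\hat\Sigma$ from the rest, and declare a clique if $|\hat u^\top\hat\Sigma\hat v|>\log n/\sqrt m$.

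Given the estimate, $\hat u^\top\hat\Sigma\hat v$ has variance at most $2/m$. Its mean is zero under the null. After a success, (5) shows that its mean has magnitude at least $\rho/2$. This is much larger than $\log n/\sqrt m$ because $\tau_0>0$. By Chebyshev's inequality, the total error is at most $0.02+0.1+o(1)<1/3$, contradicting the hypothesis. ∎

## V. Discussion

### A. Why the Multiplicative Cost Returns

In rank one, a single visible entry starts the pursuit, and enlarging the supports to $p\times q$ costs about $(p+q)s_u(p)s_v(q)$. Under interference, a block much weaker than the residual may have been erased. The first reliable block must then be visible without help from smaller ones. This requires its typical entry to exceed the noise, at cost $pq\,s_u(p)s_v(q)$.

A whole row cannot be erased, because $\Sigma v=\rho u$. This explains the cap in (2), and why concentration in one view still helps after the synergy is lost.

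### B. Scope of the Bounds

For general spread profiles, we prove a lower bound for the new term $\Gamma$ only. The bounds match completely for power laws because there $\Phi\lesssim\max(k,\Gamma)$. For vanishing $\epsilon$, our residual need not have bounded rank. At constant $\rho$, the hardness results are Theorem 1(b),(c), since the reduction requires weak correlation. Weighted planted models were suggested as a route to profile-dependent hardness in [5].

## VI. Conclusion

For decay rates below one, the boundary $\alpha+\beta=1$ is stable under residual ratios of order $k^{-1/2}$ and moves under any polynomially larger ratio. At a constant ratio, one additional component removes the benefit of the flatter view's decay, in the low-degree and planted clique senses above. Algorithm 1 attains the resulting exponent throughout. Unequal sparsities and a reduction at constant correlation are not settled here.

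## Appendix A: Basic Lemmas

**Proof of Lemma 1.** Restrict to the rows and columns that meet $\mathcal S$, where the entries of $u,v$ are positive. Set $f_i=u_i/\sqrt{U(i)}$ and $g_j=v_j/\sqrt{V(j)}$. Let $q(i)$ be the last column of $\mathcal S$ in row $i$. Since $v_j^2/\sqrt{V(j)}\le2(\sqrt{V(j)}-\sqrt{V(j-1)})$,
$$
(Rg)_i\le2u_i\sqrt{V(q(i))}\le(\epsilon/2)f_i.
$$
Likewise $(R^\top f)_j\le(\epsilon/2)g_j$. The Schur test gives $\|R\|\le\epsilon/2$. ∎

**Proof of Lemma 2.** Monotonicity makes the set a staircase. We have $u_p^2\le U(p)/p$ and $v_q^2\le V(q)/q$, so each member satisfies
$$
pq\,s_u(p)s_v(q)\le(u_pv_q)^{-2}<\kappa\Gamma(\epsilon/4).
$$
It is therefore not $(\epsilon/4)$-feasible, which gives $U(p)V(q)<\epsilon^2/16$. The left side is at least $qs_u(1)$, and by (2) the right side is at most $\kappa ks_u(1)$. Hence $q<\kappa k$ and $V(q)\le1/2$. Symmetrically, $U(p)\le1/2$. ∎

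**Proof of Lemma 3.** We may take $\kappa=(2L)^{-1/(1-\alpha)}$. Since $ts_u(t)s_v(t)\asymp k^{2-\alpha-\beta}t^{\alpha+\beta-1}$, the order of $\Phi$ is attained at $t=1$ or $t=k$.

In Definition 1, the cost of $(p,q)$ has order $k^{2-\alpha-\beta}p^\alpha q^\beta$. If $\max(p,q)=k$, this is $\gtrsim k^{2-\alpha}$. Otherwise, feasibility requires $p^{1-\alpha}q^{1-\beta}\gtrsim Z:=k^{2-\alpha-\beta-\eta}$. As $\alpha\ge\beta$,
$$
p^\alpha q^\beta\ge(p^{1-\alpha}q^{1-\beta})^{\beta/(1-\beta)}\gtrsim\max(1,Z)^{\beta/(1-\beta)}.
$$
Conversely, $p=1$ and $q=\min\{k,\lceil CZ^{1/(1-\beta)}\rceil\}$ are feasible for large $C$. Therefore
$$
\Gamma(c\epsilon)\asymp\min\big\{k^{2-\alpha},\ k^{2-\alpha-\beta}\max(1,Z)^{\beta/(1-\beta)}\big\}=k^{\tau_0}.\qquad∎
$$

**Proof of Lemma 4.** Comparing with the top $t$ coordinates of $u$ gives $\|\mathcal H_t(r)\|\ge w\sqrt{U(t)}-\varrho>0$. For the $t$-sparse unit vector $z=\mathcal N(\mathcal H_t(r))$, we also have $\|\mathcal H_t(r)\|=\langle z,r\rangle\le w|\langle z,u\rangle|+\varrho$. Combining the two bounds proves the claim. ∎

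## Appendix B: Proof of Proposition 1

Let $T$ and $T'$ be the rows and columns that do not meet $\mathcal S$. Lightness gives $\|u_T\|^2,\|v_{T'}\|^2\ge1/2$.

**(a)** Put $\bar u=u_T/\|u_T\|^2$ and $\bar v=v_{T'}/\|v_{T'}\|^2$, and define
$$
E=-(I-\bar uu^\top)\,R\,(I-\bar vv^\top)^\top. \tag{6}
$$
Since $\langle\bar u,u\rangle=\langle\bar v,v\rangle=1$, we have $E^\top u=0$ and $Ev=0$.

The vector $\bar u-u$ is orthogonal to $u$ and has norm at most one. For any $z$,
$$
(I-\bar uu^\top)z=(I-uu^\top)z-\langle u,z\rangle(\bar u-u),
$$
which has norm at most $\sqrt2\|z\|$. The same holds for $v$, so Lemma 1 gives $\|E\|\le2\|R\|\le\epsilon$.

Expanding (6) yields
$$
M=(uv^\top-R)+\bar u(R^\top u)^\top+(Rv)\bar v^\top-(u^\top Rv)\,\bar u\bar v^\top.
$$
All four terms vanish on $\mathcal S$. Entrywise, $0\le Rv\le u$, $0\le R^\top u\le v$, $0\le\bar u\le2u$, and $0\le\bar v\le2v$. Also $0\le u^\top Rv\le1$. Hence $-4u_iv_j\le M_{ij}\le5u_iv_j$.

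**(b)** The matrix $uv^\top-R$ is nonnegative and entrywise at most $uv^\top$. It agrees with $uv^\top$ on the rows $T$ and on the columns $T'$. Thus $2^{-1/2}\le\sigma_1\le1$. By Weyl's inequality, $\sigma_2\le\|R\|\le\epsilon\sigma_1$.

By Perron–Frobenius, the leading singular vectors $\tilde u,\tilde v$ can be taken nonnegative. Then $\sigma_1\tilde v_j\le v_j\langle u,\tilde u\rangle$, with equality on $T'$. It follows that $\langle v_{T'},\tilde v\rangle\ge\frac12\langle v,\tilde v\rangle$. On the other hand,
$$
u_i\langle v_{T'},\tilde v\rangle\le\sigma_1\tilde u_i\le u_i\langle v,\tilde v\rangle.
$$
So $\gamma u_i/2\le\tilde u_i\le\gamma u_i$ with $\gamma=\langle v,\tilde v\rangle/\sigma_1$. Both $u$ and $\tilde u$ have unit norm, which forces $1\le\gamma\le2$. Hence $u_i/2\le\tilde u_i\le2u_i$, and the argument for $\tilde v$ is symmetric. ∎
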